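\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Tight Node and Edge $\ell_p$-Averaged Complexities\\ of Maximal Independent Set in the Randomized LOCAL Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balliu, Ghaffari, Kuhn, and Olivetti [PODC'22] proved that the randomized node and edge averaged complexities of the maximal independent set (MIS) problem are $\Omega\big(\min\big\{\frac{\log\Delta}{\log\log\Delta},\sqrt{\frac{\log n}{\log\log n}}\big\}\big)$. This has also been the best lower bound on the node expected complexity, the largest expected decision time of a single node. The two measures are the cases $p=1$ and $p=\infty$ of the $\ell_p$-average of the expected decision times. We obtain the following results for randomized \LOCAL algorithms that never err and that know upper bounds $n$ and $\Delta$ on the number of nodes and on the degree.
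\begin{itemize}
\item Our main result is that, for every $p\in[1,\infty]$, the node and edge $\ell_p$-averaged complexities of MIS are
\[
\Theta\left(\min\left\{\frac{\log\Delta}{\log\log\Delta},\ \sqrt{\frac{\log n}{\log\log n}}+\frac{p}{\log\log n}\right\}\right).
\]
\item In particular, the lower bound on the node expected complexity in general graphs improves quadratically, to a tight $\Omega(\log n/\log\log n)$. Khoury and Schild recently proved this bound for the time until the last node decides. We show that one fixed node must wait this long with constant probability. The hard graph is explicit and the proof is elementary.
\item There is an algorithm that, for every $\eps\in(0,1/2]$, leaves an expected fraction of at most $\eps$ of the nodes undecided after $O(\sqrt{\log n}+\log(1/\eps))$ rounds, regardless of the degrees. Our algorithms use large messages and unrestricted local computation.
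\end{itemize}
\end{abstract}

\section{Introduction}

A distributed algorithm rarely finishes everywhere at the same moment, and its worst-case round complexity records only when the last node is done. The node-averaged complexity, introduced by Feuilloley~\cite{Feu20}, measures instead how long a randomly chosen node waits. A particular node, however, cares about its own waiting time, and a small average allows a fixed minority of the nodes to be slow in every execution. The \emph{node expected complexity} $\max_v\E[T_v]$, where $T_v$ is the round in which $v$ decides, rules this out~\cite[Appendix~A]{BGKO22}. Between the two measures lie the $\ell_p$-averages
\[
\Big(\frac1{|V|}\sum_{v\in V}\E[T_v]^p\Big)^{1/p},\qquad 1\le p\le\infty .
\]
Informally, the $\ell_p$-average notices every group of slow nodes that makes up a $2^{-p}$ fraction of the network. In this paper, we determine all of these averages for the maximal independent set (MIS) problem.

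\subsection{Our Contributions}

\paragraph{Averaged Complexity of MIS.}
The main theorem of Balliu, Ghaffari, Kuhn, and Olivetti~\cite{BGKO22} extends the lower bound of Kuhn, Moscibroda, and Wattenhofer (KMW)~\cite{KMW16} to the node and edge averaged complexities of MIS. It gives $\Omega\big(\min\big\{\frac{\log\Delta}{\log\log\Delta},\sqrt{\frac{\log n}{\log\log n}}\big\}\big)$ for $p=1$, and hence for all $p$. They also observed that an algorithm of Bar-Yehuda, Censor-Hillel, Ghaffari, and Schwartzman~\cite{BCGS17} gives $O\big(\frac{\log\Delta}{\log\log\Delta}\big)$ for $p=\infty$, and hence for all $p$. To our knowledge, these are the best bounds in the literature for every $p$. For large $\Delta$ they are quadratically apart. We close this gap for all values of the three parameters.

\begin{theorem}\label{thm:main}
Let $n>\Delta\ge\Delta_0$, where $\Delta_0$ is an absolute constant, and let $p\in[1,\infty]$. Consider randomized \LOCAL algorithms that know $n$ and $\Delta$ and never err. On graphs with at most $n$ nodes and maximum degree at most $\Delta$, the node and edge $\ell_p$-averaged complexities of MIS are both
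\[
\Theta\left(\min\left\{\frac{\log\Delta}{\log\log\Delta},\ \sqrt{\frac{\log n}{\log\log n}}+\frac{p}{\log\log n}\right\}\right).
\]
The hidden constants are absolute, and the algorithms that attain the bound do not depend on $p$.
\end{theorem}

There is thus a threshold at $p=\Theta(\sqrt{\log n\log\log n})$. Up to this value, the bound of~\cite{BGKO22}, which we use as a black box, is the right answer. Beyond it, the complexity grows linearly in $p$ until it reaches $\log\Delta/\log\log\Delta$.

\paragraph{A Fixed Slow Node.}
For $p=\infty$, the term that depends on $n$ disappears. The node expected complexity of MIS is therefore $\Theta(\log\Delta/\log\log\Delta)$ for the entire range of $\Delta$, and it is $\Theta(\log n/\log\log n)$ in general graphs. The lower bound comes from an explicit graph with $k^{O(k)}$ nodes in which some fixed node needs $k-1$ rounds with probability at least $1/2$ (Theorem~\ref{thm:slow}). The construction of~\cite{BGKO22} uses $k^{\Theta(k^2)}$ nodes for the same delay. Our bound also holds with shared randomness and with error probability $1/10$.

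The closest result is the recent $\Omega(\log n/\log\log n)$ worst-case lower bound of Khoury and Schild~\cite{KS26}. It shows that an execution is likely to contain some slow node, but that node may change from one execution to the next. Indeed, in the intuition they give for their instance, every iteration of Luby's algorithm decides a constant fraction of the nodes. Theorem~\ref{thm:slow} implies their bound for error probability at most $1/10$, without using round elimination. (Their theorem allows any constant success probability.)

\paragraph{An Exponential Tail.}
Ghaffari's algorithm~\cite{Gha16} decides each node with probability $1-\eps$ in $O(\log\Delta+\log(1/\eps))$ rounds. We show that, for a random node, $\log\Delta$ can be replaced by $\sqrt{\log n}$ (Theorem~\ref{thm:tail}). The additive form of this bound is what Theorem~\ref{thm:main} needs. Repeating an algorithm that decides half of the nodes would multiply the two terms, and this would be optimal only for constant $p$.

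\paragraph{Graphs of Small Chromatic Number.}
On graphs of chromatic number $\chi$, our algorithm gives \emph{every} node an expected time of $O\big(\sqrt{\frac{\log n}{\log\log n}}+\frac{\log\chi}{\log\log n}\big)$ (Corollary~\ref{cor:chi}). Our lower bound therefore cannot be extended to trees or bipartite graphs. The main theorem of~\cite{BGKO22} also contains a worst-case bound for trees, which we do not improve.

\subsection{Other Related Work}

An MIS can be computed in $O(\log n)$ rounds with high probability~\cite{Lub86,ABI86}. Before~\cite{KS26}, the best randomized worst-case lower bounds in terms of $n$ were the KMW bound (see~\cite{CL21} for a simpler proof) and the $\Omega(\sqrt{\log n})$ bound of Khoury and Schild~\cite{KS25}, whose method was generalized in~\cite{BdO26}. Node-averaged complexity was also studied by Barenboim and Tzur~\cite{BT19} and, in the sleeping model, by Chatterjee, Gmyr, and Pandurangan~\cite{CGP20}.

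Our algorithm builds on several known ideas. Multiplicative updates of marking rates and their analysis through golden iterations are due to Ghaffari~\cite{Gha16}. The use of a large update factor comes from~\cite{BCGS17}. We use the clustering of Miller, Peng, and Xu~\cite{MPX13}, in which each node is close to few clusters~\cite{MPVX15}. Ghaffari and Grunau~\cite{GG23} and Davies-Peck~\cite{Dav26} let the number of nearby clusters play the role of the degree. In this way, Davies-Peck approximates maximum matching and minimum vertex cover in $O(\log n/\log^2\log n)$ rounds. In his algorithms, every decision of a cluster costs time proportional to its radius. Our clusters act only once, by handing out correlated random bits, so the radius is added to the number of iterations instead of multiplying it. Lemma~\ref{lem:spread} is what makes this possible.

\subsection{Organization of the Paper}

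Section~\ref{sec:model} contains the definitions. Section~\ref{sec:alg} proves the upper bound of Theorem~\ref{thm:main}, and Section~\ref{sec:lb} proves the lower bound. These two sections can be read independently. Appendix~\ref{app:other} draws consequences for other averaged measures, and Appendix~\ref{app:missing} supplies the proof of a standard clustering lemma.

\section{Model and Definitions}\label{sec:model}

We work in the \LOCAL model~\cite{Lin92}. The nodes of a graph $G=(V,E)$ have distinct $O(\log n)$-bit identifiers and private random bits, and they communicate with their neighbors in synchronous rounds. Message sizes and local computation are not restricted. Let $\mathcal G(n,\Delta)$ be the family of graphs with at most $n$ nodes and maximum degree at most $\Delta$. The nodes know $n$ and $\Delta$. Unless we say otherwise, an algorithm must output an MIS with probability $1$.

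Following~\cite{BGKO22}, we let $T_v$ be the number of rounds after which $v$ has committed to its output, and we put $T_e=\max\{T_u,T_v\}$ for an edge $e=\{u,v\}$.

\begin{definition}[Node and Edge $\ell_p$-Averaged Complexities]
For an algorithm $\calA$ and $1\le p<\infty$, let
\[
\mathsf{AVG}^p_V(\calA)=\max_G\Big(\frac1{|V|}\sum_{v\in V}\E[T_v]^p\Big)^{1/p},
\qquad
\mathsf{AVG}^p_E(\calA)=\max_G\Big(\frac1{|E|}\sum_{e\in E}\E[T_e]^p\Big)^{1/p}.
\]
The maxima range over all $G\in\mathcal G(n,\Delta)$ with at least one edge and all identifier assignments. For $p=\infty$, the averages are replaced by $\max_v\E[T_v]$ and $\max_e\E[T_e]$. The complexity of MIS is the infimum over all algorithms.
\end{definition}

Both quantities are nondecreasing in $p$. For $p=1$ they are the averaged complexities of~\cite{BGKO22}, and for $p=\infty$ they are the expected complexities defined there.

\paragraph{Committing and Stopping.}
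In our lower bounds, a node may keep communicating after it has committed. In our algorithms, a node stops at most one round after committing. The results therefore hold for termination times as well.

\paragraph{Notation.}
Logarithms are binary unless a base is given, and we abbreviate
\[
f(x)=\frac{\log x}{\log\log x}.
\]
We write $N^+(v)$ for the set consisting of $v$ and its neighbors, and $\chi(G)$ for the chromatic number of $G$. For node weights $w$, we write $w(S)=\sum_{v\in S}w(v)$.

\section{Algorithms}\label{sec:alg}

Throughout this section, each node $v$ receives a weight $w(v)>0$ as input. We will use $w(v)=1$ for node averages and $w(v)=\deg(v)$ for edge averages. Isolated nodes join the MIS at once and are ignored.

The $\log\Delta$ term in Ghaffari's algorithm is the time needed to bring the total marking rate of a neighborhood down from $\Delta$ to a constant. We let each cluster mark whole independent sets at once, so that the initial rate of a neighborhood is at most the number of clusters that it meets. This creates a new difficulty: a node may be marked so rarely that it needs a long time to raise its own rate. We choose the independent sets so that only few nodes can be in this situation at the same time.

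\subsection{Clusters and Independent Sets}

For a partition of $V$ into clusters, let $D_v$ be the number of clusters that meet $N^+(v)$. The following lemma is essentially from~\cite{MPX13,MPVX15}. We prove it in Appendix~\ref{app:missing}.

\begin{lemma}[Clustering]\label{lem:cluster}
For every integer $R\ge1$, one can compute in $O(R)$ rounds a random partition of $V$ such that each cluster lies within distance $R$ of a node called its center, and $\E[D_v]\le n^{4/R}+1$ for every $v$.
\end{lemma}

The next lemma provides a single distribution on independent sets that works for all node sets $S$ simultaneously. We need this because we will apply it to a set that depends on the execution.

\begin{lemma}[One Distribution for All Subsets]\label{lem:spread}
Let $H$ be a graph with at most $n$ nodes and positive node weights $w$. There is a distribution $\mu$ on the independent sets of $H$ such that $I\sim\mu$ satisfies the following.
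\begin{enumerate}[label=(\roman*)]
\item $\Pr[v\in I]\ge 1/(2\chi(H))$ for every node $v$.
\item Let $\sigma\in(0,1)$, and let $S$ be a set of nodes such that $\Pr[I\cap S\cap N^+(v)\ne\emptyset]\le\sigma$ for all $v\in S$. Then $w(S)\le 65\,\sigma\lceil\log(n/\sigma)\rceil^3\,w(V(H))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale the weights so that $w(V(H))=1$. For an integer $j\ge0$, call a set $P$ \emph{$j$-thin} if $w(N^+(u)\cap P)\le2^{-j}$ for all $u\in P$. Subsets of $j$-thin sets are $j$-thin. For each $j$, we define disjoint \emph{parts} $P_{j,1},P_{j,2},\dots$ greedily. The part $P_{j,i}$ is a $j$-thin set of maximum weight among the nodes outside $P_{j,1},\dots,P_{j,i-1}$, and we stop when no nonempty $j$-thin set is left. For fixed $j$, the weights of the parts are nonincreasing and sum to at most $1$.

We sample $I$ as follows. With probability $1/2$, it is a uniformly random color class of a fixed optimal coloring of $H$. This gives~(i). The other half of the probability is divided among the scales $j\ge0$, where scale $j$ receives $\frac1{2(j+1)(j+2)}$. At scale $j$, we choose $P=P_{j,i}$ with probability $w(P_{j,i})$, and $P=\emptyset$ with the remaining probability. We activate each $u\in P$ independently with probability $2^{j-2}w(u)\le1/4$. The set $I$ consists of the active nodes that have no active neighbor.

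Condition on $j$ and $P$, and let $X\subseteq P$ have weight at most $2^{-j}$. For $u\in X$, consider the event that $u$ is the only active node in $X\cup(N^+(u)\cap P)$. This set has weight at most $2^{1-j}$, so by a union bound the event has probability at least $2^{j-2}w(u)/2$. The event implies $u\in I$, and the events for different $u\in X$ are disjoint. Hence
\begin{equation}\label{eq:hit}
\Pr[I\cap X\ne\emptyset\mid j,P]\ge2^{j-3}w(X).
\end{equation}

Now let $S$ and $\sigma$ be as in~(ii). Put $\ell=\lceil\log(n/\sigma)\rceil$ and $\eta=32\sigma\ell(\ell+1)$. We construct sets $S=S_0\supseteq S_1\supseteq\dots\supseteq S_\ell$ such that $S_j$ is $j$-thin and each step loses weight less than $\eta$. The set $S_0$ is $0$-thin because the total weight is $1$. Given $S_j$ with $j<\ell$, let $S_{j+1}$ consist of the nodes of $S_j$ that lie in a part $P_{j,i}$ of weight at least $\eta$.

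The set $S_j\setminus S_{j+1}$ is $j$-thin and avoids all parts $P_{j,i}$ of weight at least $\eta$. If it is nonempty, it was a candidate for the next part after these, so its weight is less than $\eta$.

To see that $S_{j+1}$ is $(j+1)$-thin, let $v\in S_{j+1}$ and $X=N^+(v)\cap S_{j+1}$. We have $w(X)\le2^{-j}$, and $X$ is covered by parts of weight at least $\eta$. Applying~\eqref{eq:hit} to each set $X\cap P_{j,i}$ gives
\[
\sigma\ \ge\ \Pr[I\cap X\neq\emptyset]\ \ge\ \frac1{2\ell(\ell+1)}\cdot\eta\cdot2^{j-3}w(X)\ =\ \sigma\,2^{j+1}w(X).
\]
Thus $w(X)\le2^{-j-1}$, as required.

Finally, $S_\ell$ is $\ell$-thin, so each of its nodes has weight at most $2^{-\ell}\le\sigma/n$. Therefore $w(S)\le\sigma+\ell\eta\le65\sigma\ell^3$.
\end{proof}

\subsection{The Algorithm}

The algorithm has a parameter $K\ge4$ and starts from a partition into clusters. The \emph{standard partition} is that of Lemma~\ref{lem:cluster} with
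\[
R=\big\lceil\sqrt{\log_K n}\,\big\rceil .
\]
Since $n^{1/R}\le K^R$, it satisfies $\E[D_v]\le2K^{4R}$. For small $\Delta$ we will use the partition into single nodes instead.

\paragraph{Preprocessing.}
The center of each cluster $C$ collects $G[C]$ with its weights and computes the distribution $\mu_C$ of Lemma~\ref{lem:spread}. Consider the space of triples $(C,I,h)$, where $C$ is a cluster, $I$ is an independent set of $G[C]$, and $h>0$ is a real number. Let $\nu$ be the measure on this space that equals, for each $C$, the product of $\mu_C$ and the Lebesgue measure. Let $\Pi_0,\Pi_1,\dots$ be independent Poisson point processes of intensity $\nu$. Thus the number of points of $\Pi_t$ in a set $Y$ is Poisson with mean $\nu(Y)$, and the numbers for disjoint sets are independent.

Each center samples the points that belong to its own cluster $C$. It sends them, together with $\mu_C$, to the nodes in $C$ and to their neighbors.\footnote{Finitely many points suffice. Nodes that are undecided after $n$ iterations can finish by collecting their component, which changes their times by at most a constant factor. In iteration $t$, only points with $h\le K^t$ matter, and only the integer $\lceil\log_K h\rceil$ is needed in place of $h$.} The preprocessing takes $O(R)$ rounds for the standard partition and $O(1)$ rounds for the partition into single nodes.

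\paragraph{Iterations.}
Let $V_t$ be the set of undecided nodes at the start of iteration $t=0,1,\dots$. Each $v\in V_t$ has a \emph{rate} $\rho_t(v)$, where $\rho_0(v)=1$, and a \emph{region}
\[
Z_t(v)=\{(C,I,h): v\in I,\ h\le\rho_t(v)\}.
\]
Adjacent nodes have disjoint regions, because every $I$ is independent. For $X\subseteq V_t$, let
\begin{equation}\label{eq:measure}
\nu_t(X)=\nu\Big(\bigcup_{u\in X}Z_t(u)\Big)=\sum_C\E_{I\sim\mu_C}\Big[\max_{u\in I\cap X}\rho_t(u)\Big],
\end{equation}
where an empty maximum is $0$. The \emph{load} of $v\in V_t$ is $d_t(v)=\nu_t(N^+(v)\cap V_t)$. It is positive by Lemma~\ref{lem:spread}(i), and $d_0(v)\le D_v$. We call $v$ \emph{light} if $d_t(v)\le1$ and \emph{heavy} otherwise. Iteration $t$ consists of three steps.
\begin{enumerate}[noitemsep]
\item A node $v\in V_t$ is \emph{marked} if $Z_t(v)$ contains a point of $\Pi_t$. Undecided neighbors exchange their marks and rates.
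\item A marked node with no marked neighbor joins the MIS, and its neighbors decide not to join.
\item Each remaining node sets $\rho_{t+1}(v)=K\rho_t(v)$ if it is light, and $\rho_{t+1}(v)=\rho_t(v)/K$ if it is heavy.
\end{enumerate}
By~\eqref{eq:measure}, a node can compute its load from the rates in its neighborhood and the distributions that it has received. An iteration therefore takes $O(1)$ rounds. The selected nodes are always independent, and a node stays out only if a neighbor has joined.

\subsection{Analysis}

Iteration $t$ is \emph{golden} for $v\in V_t$ if the set $X$ of light nodes in $N^+(v)\cap V_t$ satisfies $\nu_t(X)\ge K^{-2}$. Let $g_t(v)$ be the number of iterations before iteration $t$ that are golden for $v$.

\begin{lemma}[Many Golden Iterations]\label{lem:golden}
For all $v$ and $t$, we have $\Pr[v\in V_t\text{ and }g_t(v)\ge t/30]\le e^{-t/(90K^2)}$.
\end{lemma}

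\begin{proof}
Let $\theta=K^{-2}\le1/16$. Condition on the partition and on $\Pi_0,\dots,\Pi_{s-1}$. This determines the state at the start of iteration $s$, while $\Pi_s$ is still a Poisson process of intensity $\nu$. Suppose that iteration $s$ is golden for $v$, and let $X$ be the set of light nodes in $N^+(v)\cap V_s$. Since $\nu$ has no atoms, we can choose disjoint sets $Y_u\subseteq Z_s(u)$, for $u\in X$, of total measure exactly $\theta$.

For $u\in X$, consider the event that $\Pi_s$ has exactly one point in $Y_u$, no point in the other sets $Y_{u'}$, and no point in the regions of the undecided neighbors of $u$. These regions are disjoint from $Y_u$, and their union has measure at most $1$ because $u$ is light. The event therefore has probability at least $\nu(Y_u)e^{-\theta-1}\ge\nu(Y_u)/3$. It implies that $u$ joins the MIS, and the events for different $u$ are disjoint. So $v$ is decided in iteration $s$ with probability at least $\theta/3$.

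It follows that $\mathbf 1[v\in V_s]\,(1-\theta/3)^{-g_s(v)}$ is a supermartingale with initial value $1$. By Markov's inequality, the probability in the lemma is at most $(1-\theta/3)^{t/30}\le e^{-t/(90K^2)}$.
\end{proof}

For $t\ge20$, we say that $v$ is \emph{stalled} at time $t$ if $v\in V_t$, $g_t(v)<t/30$, and $D_v\le K^{t/40}$.

\begin{lemma}[Few Golden Iterations]\label{lem:stalled}
Fix an execution, a time $t\ge20$, and a cluster $C$. Let $S$ be the set of nodes of $C$ that are stalled at time $t$. Then every $v\in S$ satisfies
\[
\Pr_{I\sim\mu_C}[I\cap S\cap N^+(v)\ne\emptyset]\le K^{-t/2}.
\]
\end{lemma}

\begin{proof}
Let $v\in S$, and put $\Phi_s=\max\{0,\lceil2\log_Kd_s(v)\rceil\}$ for $s\le t$. Then $v$ is heavy in iteration $s$ if and only if $\Phi_s\ge1$. Since $d_0(v)\le D_v$, we have $\Phi_0\le\lceil t/20\rceil\le t/10$.

Consider an iteration $s<t$. We always have $d_{s+1}(v)\le Kd_s(v)$, and hence $\Phi_{s+1}\le\Phi_s+2$. If the iteration is not golden for $v$, we split the undecided nodes of $N^+(v)$ into heavy and light ones. By~\eqref{eq:measure},
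\[
d_{s+1}(v)\le\frac{d_s(v)}K+K\cdot K^{-2}=\frac{d_s(v)+1}K .
\]
If $v$ is light, this is at most $1$, so $\Phi_{s+1}=0$. If $v$ is heavy, it is at most $2d_s(v)/K\le d_s(v)/\sqrt K$, so $\Phi_{s+1}\le\Phi_s-1$.

Let $g=g_t(v)$, and let $r$ be the number of iterations before $t$ in which $v$ is heavy. At least $r-g$ of these are not golden, so $\Phi_t\le\Phi_0+2g-(r-g)$. Thus $r+\Phi_t\le\Phi_0+3g\le t/5$, which gives
\[
\rho_t(v)=K^{t-2r}\ge K^{3t/5}\qquad\text{and}\qquad d_t(v)\le K^{\Phi_t/2}\le K^{t/10}.
\]
These bounds hold for all nodes of $S$. Using~\eqref{eq:measure} once more, we obtain
\[
K^{t/10}\ \ge\ \nu_t(S\cap N^+(v))\ \ge\ K^{3t/5}\Pr_{I\sim\mu_C}[I\cap S\cap N^+(v)\ne\emptyset].\qedhere
\]
\end{proof}

For $t\ge20$, let $b_t(v)$ be the probability that $D_v>K^{t/40}$ or that $v$ is stalled at time $t$. By Lemma~\ref{lem:golden},
\begin{equation}\label{eq:split}
\Pr[v\in V_t]\le e^{-t/(90K^2)}+b_t(v).
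\end{equation}
The first term decays slowly, but it is the same for all nodes. The second term depends on the node, and we now show that its average decays quickly.

\begin{lemma}\label{lem:b}
Let $t\ge20$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For either partition, if $K^{t/40}\ge\Delta+1$, then $b_t(v)=0$ for all $v$.
\item For the standard partition, if $t\ge400R$, then $\sum_vw(v)b_t(v)\le K^{-t/100}w(V)$.
\item For the standard partition, if $t\ge400R$ and $K^{t/2}>2\chi(G)$, then $b_t(v)\le K^{-t/100}$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stalled}, a stalled node $v\in C$ has $\Pr_{I\sim\mu_C}[v\in I]\le K^{-t/2}$. By Lemma~\ref{lem:spread}(i), no node is therefore stalled when $K^{t/2}>2\chi(G)$. This proves~(a), since both $D_v$ and $\chi(G)$ are at most $\Delta+1$.

For the standard partition and $t\ge400R$, Markov's inequality gives
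\[
\Pr[D_v>K^{t/40}]\le2K^{4R-t/40}\le2K^{-3t/200}\le\tfrac12K^{-t/100},
\]
where the last step uses $K^{t/200}\ge16$. This proves~(c).

For~(b), apply Lemma~\ref{lem:spread}(ii) with $\sigma=K^{-t/2}$ to the stalled nodes of each cluster. We have $\lceil\log(n/\sigma)\rceil\le(R^2+t/2)\log K+1\le t^2K$. In every execution, the stalled nodes thus carry at most a $65t^6K^{3-t/2}$ fraction of the total weight. For $t\ge400$ and $K\ge4$, this is at most $\frac12K^{-t/100}$. Adding the two contributions proves~(b).
\end{proof}

By~\eqref{eq:split} and part~(a), the algorithm terminates with probability $1$. It then outputs an MIS.

\subsection{Upper Bounds for MIS}

\begin{theorem}\label{thm:tail}
For every $K\ge4$, there is a randomized \LOCAL algorithm for MIS that knows $n$, never errs, and has the following property. For all positive input weights $w$ and all $\eps\in(0,1/2]$, the expected weight of the nodes that are undecided after
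\[
O\Big(\sqrt{\log n/\log K}+K^2\log(1/\eps)\Big)
\]
rounds is at most $\eps\, w(V)$. For $K=4$, the number of rounds is $O(\sqrt{\log n}+\log(1/\eps))$.
\end{theorem}

\begin{proof}
Use the standard partition, and let $t=\lceil400R+100K^2\ln(2/\eps)\rceil$. Both $e^{-t/(90K^2)}$ and $K^{-t/100}$ are at most $\eps/2$. The claim follows from~\eqref{eq:split} and Lemma~\ref{lem:b}(b).
\end{proof}

\begin{proof}[\bf Proof of the upper bound in Theorem~\ref{thm:main}]
The expected number of iterations in which $v$ takes part is $\tau(v)=\sum_{t\ge0}\Pr[v\in V_t]$. By~\eqref{eq:split}, for every integer $t_0\ge20$,
\begin{equation}\label{eq:tau}
\tau(v)\le t_0+O(K^2)+\sum_{t\ge t_0}b_t(v).
\end{equation}
Together with Lemma~\ref{lem:b}(a), this shows that for either partition,
\begin{equation}\label{eq:degree}
\tau(v)=O(K^2+\log_K\Delta).
\end{equation}

Suppose first that $f(\Delta)\le\sqrt{f(n)}$. We use the partition into single nodes and $K=\max\{4,(\log\Delta)^{1/5}\}$. By~\eqref{eq:degree}, every node, and hence every edge, has expected time $O(f(\Delta))$. This is the claimed bound.

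Now suppose that $f(\Delta)>\sqrt{f(n)}$. We use the standard partition and $K=\max\{4,(\log n)^{1/5}\}$. Both $R$ and $K^2$ are $O(\sqrt{f(n)})$, and $\E[T_v]=O(R+\tau(v))$. By~\eqref{eq:degree}, every node and every edge again has expected time $O(f(\Delta))$. It remains to prove the other bound in the minimum, for $p<\infty$.

For a function $a\ge0$ on $V$, write $\|a\|_p=\big(\sum_vw(v)a(v)^p/w(V)\big)^{1/p}$. Since $0\le b_t\le1$, Lemma~\ref{lem:b}(b) gives $\|b_t\|_p\le\|b_t\|_1^{1/p}\le K^{-t/(100p)}$ for $t\ge400R$. We apply the triangle inequality to~\eqref{eq:tau} with $t_0=400R$ and get
\[
\|\tau\|_p\le400R+O(K^2)+\sum_{t\ge0}K^{-t/(100p)}
\le400R+O(K^2)+1+\frac{100p}{\ln K}.
\]
Hence the function $v\mapsto\E[T_v]$ has norm $O(\sqrt{f(n)}+p/\log\log n)$.

With $w=1$, this is the claim for nodes. For edges, take $w(v)=\deg(v)$, so that $w(V)=2|E|$. Since $\E[T_{\{u,v\}}]^p\le2^{p-1}(\E[T_u]^p+\E[T_v]^p)$, we have
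\[
\frac1{|E|}\sum_{e\in E}\E[T_e]^p\le\frac{2^p}{w(V)}\sum_{v\in V}w(v)\E[T_v]^p .
\]
The edge $\ell_p$-average is therefore at most twice the norm that we have just bounded.
\end{proof}

\begin{corollary}\label{cor:chi}
There is a randomized \LOCAL algorithm for MIS that knows $n$, never errs, and satisfies $\E[T_v]=O\big(\sqrt{f(n)}+\log\chi(G)/\log\log n\big)$ for every node $v$ of every graph $G$ with at most $n$ nodes.
\end{corollary}

\begin{proof}
Use the standard partition and $K=\max\{4,(\log n)^{1/5}\}$. Apply~\eqref{eq:tau} and Lemma~\ref{lem:b}(c) with $t_0=400R+\lceil2\log_K(2\chi(G))\rceil$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Summary of the Previous Lower Bound}

We use the following part of the main theorem of Balliu, Ghaffari, Kuhn, and Olivetti.

\begin{theorem}[{\cite[Theorem~16]{BGKO22}}]\label{thm:bgko}
The randomized node and edge averaged complexities ($p=1$) of MIS on $\mathcal G(n,\Delta)$ are $\Omega\big(\min\{f(\Delta),\sqrt{f(n)}\}\big)$.
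\end{theorem}

Their proof constructs a graph with two node sets $S_0$ and $S_1$. Every MIS contains a large fraction of $S_0$ and a small fraction of $S_1$, yet a typical node cannot tell in $k$ rounds which of the two sets it belongs to. To make the views equal, they take a lift in which most radius-$k$ neighborhoods are trees. The degrees are $k^{\Theta(k)}$, so the lift has $k^{\Theta(k^2)}$ nodes. This is where the square root comes from.

\subsection{Our Plan}

We keep the two sets $S_0$ and $S_1$, but we give up tree-like views. We also allow $S_0$ to be only a $k^{-\Theta(k)}$ fraction of the graph, which costs a constant factor in the $\ell_p$-average when $p=\Omega(k\log k)$.

From Khoury and Schild~\cite{KS26} we take the idea of placing large cliques on a skeleton of small degree. Their skeleton has high girth, and their cliques are joined at random. Our skeleton is a Hamming graph, and the cliques are joined by a linear rule. Each node carries vectors $x_0,\dots,x_{k-1}$, and there is a fixed last vector $x_k=0$. The rule ensures that an independent set contains few nodes with $x_i=0$ and $x_{i-1}\ne0$. As a result, an MIS has to use the all-zero node in most cliques. On the other hand, the rule is invariant under certain shifts of the vectors. There is a shift that changes $x_0$ everywhere and leaves $x_k$ unchanged within distance $k-1$ of any given clique, so the all-zero node cannot be recognized locally. Hiding a global property behind local symmetries in this way is in the spirit of Cai, F\"urer, and Immerman~\cite{CFI92}.

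\subsection{The Graph Family}

Let $k\ge2$, let $q$ be the power of two with $40k^2\le q<80k^2$, and let $\F$ be the field with $q$ elements.

\paragraph{Positions.}
A \emph{position} is a tuple $A=(A_1,\dots,A_k)$ of $2\times2$ matrices over $\F$. For $1\le i\le k$ and $c\in\{1,2\}$, an \emph{$(i,c)$-line} is a set of $q^2$ positions obtained by letting column $c$ of the $i$-th matrix vary and fixing everything else. Two distinct positions $A$ and $B$ are \emph{$i$-adjacent} if they lie on a common $(i,1)$-line or $(i,2)$-line. In that case, $A_i-B_i$ has exactly one nonzero column, and this column spans the image $\im(A_i-B_i)$.

\paragraph{Nodes and Edges.}
A \emph{label} is a tuple $x=(x_0,\dots,x_{k-1})$ of column vectors in $\F^2$. For every label, we put $x_k=0$. The nodes of the graph $G_k$ are the pairs $(A,x)$ of a position and a label, so there are $q^{6k}$ nodes. There are two kinds of edges.
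\begin{itemize}
\item Any two distinct nodes with the same position are adjacent.
\item Let $A$ and $B$ be $i$-adjacent, and let $M=A_i-B_i$. Then $(A,x)$ and $(B,y)$ are adjacent if and only if
\begin{equation}\label{eq:edge}
x_i-y_i\ \in\ \im(M)\setminus\{Mx_{i-1},\,My_{i-1}\}.
\end{equation}
\end{itemize}
Exchanging the two nodes negates both $M$ and $x_i-y_i$, so the rule is symmetric.

\paragraph{The Two Sets.}
Let $e_1=(1,0)^{\mathsf T}$. The set $S_0$ consists of the nodes with label $(0,0,\dots,0)$, and the set $S_1$ consists of the nodes with label $(e_1,0,\dots,0)$. Each of the two sets has one node at every position.

\begin{lemma}[Structure of Maximal Independent Sets]\label{lem:structure}
Every MIS of $G_k$ contains at least $\frac9{10}|S_0|$ nodes of $S_0$ and at most $|S_1|/q^2$ nodes of $S_1$.
\end{lemma}

\begin{proof}
For an $(i,c)$-line $L$, let $Q_L$ be the set of nodes $(A,x)$ such that $A\in L$, $x_i=0$, and entry $c$ of $x_{i-1}$ is nonzero. We claim that $Q_L$ is a clique. Let $(A,x)$ and $(B,y)$ be distinct nodes of $Q_L$. If $A=B$, they are adjacent. Otherwise, column $c$ is the only nonzero column of $M=A_i-B_i$, so $Mx_{i-1}$ and $My_{i-1}$ are both nonzero. Since $x_i-y_i=0$, condition~\eqref{eq:edge} holds.

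Every node $(A,x)\notin S_0$ lies in one of these cliques. Indeed, if $i-1$ is the largest index with $x_{i-1}\ne0$, then $1\le i\le k$ and $x_i=0$. For each pair $(i,c)$, there are $|S_0|/q^2$ lines. An independent set therefore has at most $2k|S_0|/q^2$ nodes outside $S_0$. The set $S_1$ is covered by the cliques of the $(1,1)$-lines alone, which proves the second claim.

Next, we count the neighbors that a node $(A,x)$ has in $S_0$. At most one of them has position $A$. Suppose that $B$ is $i$-adjacent to $A$ and that the node of $S_0$ at $B$ is a neighbor. By~\eqref{eq:edge}, we have $x_i\in\im(M)\setminus\{0\}$. Thus $x_i\ne0$, and the nonzero column of $M$ is a multiple of $x_i$. This leaves $2(q-1)$ possibilities for $M$, and $i$ and $M$ determine $B$. It follows that $S_0$ is an independent set, and that every node has at most $1+2k(q-1)\le2kq$ neighbors in $S_0$.

Let $I$ be an MIS. Every node of $S_0\setminus I$ has a neighbor in $I\setminus S_0$. Hence
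\[
|S_0\setminus I|\le\frac{2k|S_0|}{q^2}\cdot2kq=\frac{4k^2}q|S_0|\le\frac{|S_0|}{10}.\qedhere
\]
\end{proof}

\subsection{Isomorphism in the Presence of Short Cycles}

\begin{lemma}[Indistinguishability of $S_0$ and $S_1$]\label{lem:iso}
Let $v_0\in S_0$ and $v_1\in S_1$ have the same position. The subgraphs of $G_k$ induced by the balls of radius $k-1$ around $v_0$ and $v_1$ are isomorphic, by a map that sends $v_0$ to $v_1$.
\end{lemma}

\begin{proof}
Let $A^*$ be the common position. For every position $A$, define vectors
\[
s_0(A)=e_1,\qquad s_i(A)=(A_i-A_i^*)\,s_{i-1}(A)\quad\text{for }1\le i\le k.
\]
Let $U$ be the set of nodes $(A,x)$ such that $A_j=A_j^*$ for at least one $j$. For these nodes, one factor of the product that defines $s_k(A)$ vanishes, so $s_k(A)=0$. Define a bijection $\varphi\colon U\to U$ by
\[
\varphi(A,x)=(A,x'),\qquad x_i'=x_i+s_i(A)\quad\text{for }0\le i\le k-1.
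\]
Since $s_k(A)=0$, the formula $x_i'=x_i+s_i(A)$ also holds for $i=k$.

We show that $\varphi$ is an automorphism of $G_k[U]$. It preserves positions, so we only need to consider nodes $(A,x),(B,y)\in U$ whose positions are $i$-adjacent for some $i$. Let $M=A_i-B_i$. The first $i-1$ matrices of $A$ and $B$ agree, so $s_{i-1}(A)$ and $s_{i-1}(B)$ are the same vector $z$. Moreover, $s_i(A)-s_i(B)=Mz$. Therefore
\[
x_i'-y_i'=(x_i-y_i)+Mz,\qquad Mx_{i-1}'=Mx_{i-1}+Mz,\qquad My_{i-1}'=My_{i-1}+Mz.
\]
All three vectors in~\eqref{eq:edge} are translated by the same element of $\im(M)$. Thus~\eqref{eq:edge} holds for $x',y'$ if and only if it holds for $x,y$.

We have $s_i(A^*)=0$ for all $i\ge1$, so $\varphi(v_0)=v_1$. An edge changes at most one matrix of the position. Every path of length at most $k-1$ that starts at $v_0$ or $v_1$ therefore stays in $U$. So the two balls in $G_k$ coincide with the corresponding balls in $G_k[U]$, and $\varphi$ maps one onto the other.
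\end{proof}

\subsection{Lower Bounds for MIS}

\begin{theorem}\label{thm:slow}
Let $k\ge2$. The graph $G_k$ has at most $(80k^2)^{6k}$ nodes. Consider a randomized \LOCAL algorithm, possibly with shared randomness, that outputs an MIS of $G_k$ with probability at least $9/10$ under every identifier assignment. Then there are an identifier assignment and a node $v$ such that $\Pr[T_v\ge k-1]\ge1/2$.
\end{theorem}

\begin{proof}
Assign the identifiers $1,\dots,q^{6k}$ by a uniformly random bijection, and order the ports of each node by the identifiers of its neighbors. Say that a node \emph{joins early} if it commits to joining the MIS within $k-2$ rounds. This event is determined by the shared randomness and by the subgraph induced by the node's ball of radius $k-1$, together with the identifiers and random bits in that ball. By Lemma~\ref{lem:iso}, the nodes of $S_0$ and $S_1$ at any given position join early with the same probability.

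By Lemma~\ref{lem:structure}, the expected fraction of $S_1$ that ever joins is at most $1/q^2+1/10$, where the second term accounts for failed executions. The expected fraction of $S_0$ that joins early is therefore also at most $1/q^2+1/10$. By the same lemma, the expected fraction of $S_0$ that eventually joins is at least $(9/10)^2$. Hence
\[
\frac1{|S_0|}\sum_{v\in S_0}\Pr[T_v\ge k-1]\ \ge\ \frac{81}{100}-\frac1{10}-\frac1{q^2}\ >\ \frac12 .
\]
By averaging, there are an identifier assignment and a node $v\in S_0$ as claimed.
\end{proof}

\begin{proof}[\bf Proof of the lower bound in Theorem~\ref{thm:main}]
The $\ell_p$-averages are nondecreasing in $p$, so the bound of Theorem~\ref{thm:bgko} holds for every $p$. Since $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$ for $a,b,c\ge0$, it remains to prove a lower bound of
\begin{equation}\label{eq:goal}
\Omega\big(\min\{f(\Delta),\ p/\log\log n\}\big).
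\end{equation}
Let $m=\min\{\Delta,2^p\}$. If $m<\Delta_0$, then $p=O(1)$, and~\eqref{eq:goal} follows from Theorem~\ref{thm:bgko}. Otherwise, let $k$ be the largest integer with $(80k^2)^{6k}\le m$. For a large enough constant $\Delta_0$, we have $k\ge2$ and $k=\Omega(f(m))$.

The graph $G_k$ has at most $m\le\Delta$ nodes, so it belongs to $\mathcal G(n,\Delta)$. It has at most $m^2$ edges. By Theorem~\ref{thm:slow}, under some identifier assignment one of its nodes has expected time at least $(k-1)/2$. This node is not isolated, and the same bound holds for each of its edges. Both $\ell_p$-averages are thus at least
\[
m^{-2/p}\cdot\frac{k-1}2\ \ge\ \frac{k-1}8\ =\ \Omega(f(m)).
\]
If $m=\Delta$, this gives~\eqref{eq:goal}. If $m=2^p$, then $p\le\log n$, so $f(m)=p/\log p\ge p/\log\log n$. This again gives~\eqref{eq:goal}.
\end{proof}

\appendix

\section{Other Notions of Averaged Complexity}\label{app:other}

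In this appendix we consider general graphs, that is, $\Delta=n-1$.

\paragraph{Weighted and Expected Complexity.}
Appendix~A of~\cite{BGKO22} orders the node-averaged, weighted node-averaged, node expected, and worst-case complexities as
\[
\mathsf{AVG}_V\le\mathsf{AVG}^{\boldsymbol w}_V\le\mathsf{EXP}_V\le\mathsf{WORST}_V .
\]
Our upper bound holds for arbitrary positive input weights. For MIS, the first two quantities are therefore $\Theta(\sqrt{f(n)})$, while the third is $\Theta(f(n))$. The fourth, for algorithms that succeed with high probability, remains between $\Omega(f(n))$ and $O(\log n)$.

\paragraph{Moments of the Decision Time.}
One can also take the $p$-th power inside the expectation. This gives the measure $\big(\frac1{|V|}\sum_v\E[T_v^p]\big)^{1/p}$, which penalizes unlucky executions as well as slow nodes. Let $\mathsf{MOM}^p$ be its optimal value for MIS.

\begin{corollary}
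For $1\le p\le\log n$, we have
\[
\Omega\Big(\sqrt{f(n)}+\frac p{\log\log n}\Big)\ \le\ \mathsf{MOM}^p\ \le\ O\big(\sqrt{\log n}+p\big).
\]
For fixed $\delta>0$ and $1\le p\le(\log n)^{1/2-\delta}$, we have $\mathsf{MOM}^p=\Theta(\sqrt{f(n)})$, with constants that depend on $\delta$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:main}, since $\E[T_v^p]\ge\E[T_v]^p$. By Theorem~\ref{thm:tail} with $w=1$, the decision time of a uniformly random node is stochastically dominated by $c\big(\sqrt{\log n/\log K}+K^2(1+X)\big)$, where $c$ is a constant and $X$ is exponential with rate $\ln2$. Since $\E[X^p]^{1/p}=O(p)$, we obtain $\mathsf{MOM}^p=O(\sqrt{\log n/\log K}+K^2p)$. Take $K=4$ for the first claim and $K=\max\{4,(\log n)^{\delta/4}\}$ for the second.
\end{proof}

For the remaining values of $p\le\log n$, these bounds on $\mathsf{MOM}^p$ differ by a factor of $O(\log\log n)$. We leave this gap open.

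\section{Missing Proof from Section~\ref{sec:alg}}\label{app:missing}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cluster}]
Let $\beta=2\ln(n)/R$. Each node $c$ independently draws a shift $\delta_c$ from the exponential distribution with rate $\beta$. Each node $u$ chooses as its center the node $c$ that maximizes $\min\{\delta_c,R\}-\dist(u,c)$, breaking ties by identifiers. Nodes with the same center form a cluster. The choice $c=u$ gives a nonnegative value, so the center is within distance $R$ of $u$ and can be found in $O(R)$ rounds.

The probability that some shift exceeds $R$ is at most $ne^{-\beta R}=1/n$. Since $D_v\le n$, this event contributes at most $1$ to $\E[D_v]$.

Fix $v$. Call $\delta_c-\dist(v,c)$ the \emph{score} of $c$, and call $c$ \emph{close} if its score is within $2$ of the highest score. Suppose that no shift exceeds $R$. Moving from $v$ to a neighbor changes each distance by at most $1$, so the center of every node in $N^+(v)$ is close. It therefore suffices to bound the expected number of close nodes.

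Fix $c$ and condition on all other shifts. There is a threshold $y$ such that $c$ has the highest score if and only if $\delta_c\ge y$, and $c$ is close if and only if $\delta_c\ge y-2$. For every $y$, the exponential distribution satisfies $\Pr[\delta_c\ge y-2]\le e^{2\beta}\Pr[\delta_c\ge y]$. Hence
\[
\sum_c\Pr[c\text{ is close}]\le e^{2\beta}\sum_c\Pr[c\text{ has the highest score}]=e^{2\beta}=n^{4/R},
\]
where we used that ties have probability $0$. Altogether, $\E[D_v]\le n^{4/R}+1$.
\end{proof}

\end{document}
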